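# Constant-Factor Optimality of the PHD Filter for Predicting Target Measurements in Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Probability Hypothesis Density (PHD) filter replaces the multi-target posterior by a Poisson process at every scan, a step usually justified only for light clutter and accurate sensors. This article bounds the accumulated cost of that step at every clutter level. The setting is a correctly specified model with Poisson births, Poisson clutter, independent point targets and no spawning. Filters are compared by how well they predict the next scan. When its output is passed through fixed elementary functions, the PHD filter attains at least one half of the Bayes multi-target filter's expected log-likelihood gain over the clutter-only model (assumed finite), and at least one third of its quadratic gain in telling target measurements from clutter. The constants do not depend on the dynamics, the sensor, the number of targets or the time horizon, and both are sharp. Consequently the two filters stop predicting target measurements at the same clutter level. Under boundedness conditions, but without any mixing condition, the particle PHD filter inherits both guarantees up to an arbitrarily small error per target. The required number of particles per target is independent of the horizon and of the number of targets.

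**Index Terms—** Multi-target Tracking, Optimal Filtering, PHD Filter, Point Processes, Random Sets, Relative Entropy, Sequential Monte Carlo.

## I. INTRODUCTION

The Bayes multi-target filter propagates the posterior law of a random finite set (RFS) of targets. It is optimal, but it must account for every way of grouping the measurements into tracks. Mahler's PHD filter [2] propagates only an intensity on the single-target state space. Vo, Singh and Doucet [1] gave a Sequential Monte Carlo (SMC) implementation for general nonlinear models and proved that it converges to the PHD recursion.

This leaves open how the PHD recursion compares with the filter that it replaces. One PHD update gives the exact posterior intensity when the prior is Poisson [2], [3]. The posterior is generally not Poisson, however, so later updates start from a wrong law and the errors may accumulate. In [1] the approximation is defended only for small false alarm rates and measurement noise, and the simulations deteriorate as clutter is added. Such experiments cannot tell whether the approximation has failed or the problem has become too hard for any filter.

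Later theory has mostly compared particle approximations with the PHD recursion itself. Error bounds at a fixed time appear in [4], [5]. Caron, Del Moral, Pace and Vo [6] proved stability and time-uniform bounds for small clutter intensity and sufficiently high detection probability and birth rate. Comparisons with the Bayes filter have exposed specific defects, such as the excessive response to a missed detection [7]. Statistical physics studies of single-target models indicate that even optimal tracking can break down at a critical noise level [8], [9]. It is natural to expect a first-moment approximation to break down earlier.

This article shows that it does not, as far as predicting target measurements is concerned. Throughout, births and clutter are Poisson, targets are independent and do not spawn, the filter uses the correct model, and the observations have finite relative entropy with respect to clutter alone. There are three results.

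1) After a fixed rescaling of its output, the PHD filter attains at least $1/2$ of the optimal logarithmic gain and $1/3$ of the optimal quadratic gain (Proposition 1). The bounds are multiplicative, so they remain informative in heavy clutter, where even the optimal gain per measurement is small. They imply that the two filters have the same clutter limit.

2) The particle PHD filter of [1], with prior proposals, multinomial resampling and enough particles per expected target, satisfies the same bounds up to a small error per target (Proposition 2). This requires bounds on likelihood ratios, target density, lifetimes and track weights. It does not require the PHD recursion to be stable.

3) No other continuous rescaling that vanishes at zero improves either constant (Proposition 3).

The proofs use the classical likelihood of a data association hypothesis [10], [11] and the known expansion of the PHD over measurement histories [6], [12]. The link between them is that the denominators of the PHD update rescale the track weights so that their sum telescopes. Bounding a sum over assignments after rescaling is an idea familiar from the approximation of permanents [13]. Here the rescaling is charged only to target-generated measurements, while clutter contributes a term of the favourable sign. This is what makes the bounds multiplicative.

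Section II defines the model and the two gains. Section III proves the comparison and derives its consequences. Section IV treats the particle filter, Section V gives the extremal examples, and Section VI concludes. Appendix A derives the hypothesis likelihood, and Appendix B proves Proposition 2.

## II. RANDOM FINITE SET MODEL AND MEASURES OF PERFORMANCE

Subsection II-A specifies the model, subsection II-B recalls the two filters, and subsection II-C defines the criteria by which they are compared.

### A. Random Finite Set Model

The state space $E_s$ and observation space $E_o$ are standard Borel spaces, and $E_o$ carries a $\sigma$-finite measure $dz$ without atoms. Scans are indexed by $k=1,\dots,n$. All ingredients, including the spaces, may depend on $k$. Targets that share a state are counted with multiplicity. The following mechanisms act independently.

- **(M1)** Targets born at time $k$ form a Poisson process with finite intensity measure $\gamma_k$. There are no targets before time 1.
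- **(M2)** A target in state $x$ at time $k-1$ survives with probability $e_k(x)$ and then moves according to a Markov kernel $f_k(dx'|x)$. There is no spawning.
- **(M3)** A target in state $x$ is detected with probability $P_{D,k}(x)$ and then produces one measurement with density $g_k(z|x)$. Write $\psi_{k,z}(x)=P_{D,k}(x)g_k(z|x)$.
- **(M4)** Clutter is Poisson with an integrable intensity $\kappa_k(z)>0$.

Let $X_k$ be the multi-target state, $Z_k$ the scan, and $\Theta_k\subseteq Z_k$ the set of target-generated measurements. The targets and all measurements together are called the *scene*. Put

$$\Gamma=\sum_k\gamma_k(E_s),\qquad N=\sum_k \mathbf E|\Theta_k| .$$

Let $P$ be the law of $Z=Z_{1:n}$ and $Q$ the law of the clutter alone. It is assumed throughout that

$$I^*=\mathbf E\log\frac{dP}{dQ}(Z)<\infty .$$

This holds whenever $\psi_{k,z}(x)/\kappa_k(z)$ is bounded (see Appendix A).

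### B. The Bayes Filter and the PHD Filter

For a measure $\alpha$ and a function $H$, write $\alpha(H)=\int H\,d\alpha$. Starting from $D_{0|0}=0$, the PHD filter is

$$D_{k|k-1}=\gamma_k+\int e_k(x)f_k(\cdot|x)\,D_{k-1|k-1}(dx), \tag{1}$$

$$D_{k|k}(dx)=\Big[1-P_{D,k}(x)+\sum_{z\in Z_k}\frac{\psi_{k,z}(x)}{\kappa_k(z)+C_k(z)}\Big]D_{k|k-1}(dx), \tag{2}$$

where $C_k(z)=D_{k|k-1}(\psi_{k,z})$ is the predicted intensity of target measurements. The corresponding output of the Bayes filter is

$$C_k^*(z)=\mathbf E\Big[\sum_{x\in X_k}\psi_{k,z}(x)\,\Big|\,Z_{1:k-1}\Big].$$

It is convenient to use the unitless ratios

$$u=C/\kappa,\qquad u^*=C^*/\kappa,\qquad r=u/(1+u),$$

with the arguments $k,z$ suppressed. Thus $r_k(z)$ is the mass that (2) assigns to the measurement $z$.

### C. Two Measures of Performance

A *forecast* is a sequence of non-negative measurable functions $y_k$ on $E_o$, where $y_k$ is determined by $Z_{1:k-1}$ and possibly by random numbers independent of the scene. Write

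$$\langle y\rangle=\sum_k\mathbf E\int y_k(z)\kappa_k(z)\,dz .$$

Conditioning on the past gives

$$\mathbf E\sum_k\sum_{z\in\Theta_k}y_k(z)=\langle u^*y\rangle,\qquad
\mathbf E\sum_k\sum_{z\in Z_k\setminus\Theta_k}y_k(z)=\langle y\rangle . \tag{3}$$

In particular $N=\langle u^*\rangle$. The two criteria below are the standard logarithmic and quadratic scores [14], each measured against the forecast that there are no targets.

*Logarithmic gain.* Predict that $Z_k$ is Poisson with intensity $(1+y_k)\kappa_k$. For $y=u$ this gives the approximate likelihood used in [15]. The expected log-likelihood ratio against clutter alone is

$$I(y)=\big\langle(1+u^*)\log(1+y)-y\big\rangle,$$

with $I(y)=-\infty$ if $\langle y\rangle=\infty$. Since relative entropy is non-negative, no sequence of predictive laws, Poisson or otherwise, has expected log-likelihood ratio above $I^*$. The Bayes filter attains $I^*$. Taking $y=u^*$ shows that

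$$\langle h(u^*)\rangle\le I^*,\qquad h(x)=(1+x)\log(1+x)-x. \tag{4}$$

*Quadratic gain.* Before scan $k$, announce a score $s_k(z)$ as the probability that a measurement at $z$ would come from a target. The zero score has expected squared error $N$, and the improvement on it is

$$G(s)=N-\mathbf E\sum_k\sum_{z\in Z_k}\big(\mathbf 1_{\Theta_k}(z)-s_k(z)\big)^2=\big\langle 2u^*s-(1+u^*)s^2\big\rangle . \tag{5}$$

The maximum over all forecasts is attained by the Bayes score $u^*/(1+u^*)$ and equals

$$G^*=\Big\langle\frac{u^{*2}}{1+u^*}\Big\rangle\le N .$$

When the sensor measures position, both gains quantify how well a filter knows where the targets will next be seen.

## III. COMPARISON OF THE PHD FILTER WITH THE BAYES FILTER

The main result is stated in subsection III-A. Subsection III-B bounds $I^*$ in terms of the PHD output, and subsection III-C completes the proof. Consequences for gating and for the clutter limit follow in subsection III-D.

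### A. The Main Result

**Proposition 1.** *For every model satisfying (M1)–(M4) with $I^*<\infty$, the output $u=C/\kappa$ of the PHD filter satisfies*

$$I\big(2\sqrt{1+u}-2\big)\ \ge\ \tfrac12\, I^*,\qquad\qquad G\Big(\frac{2u}{3+2u}\Big)\ \ge\ \tfrac13\, G^* . \tag{6}$$

The recursion (1)–(2) is unchanged, and only its output is rescaled. The first forecast agrees with $u$ to first order when $u$ is small. The second is $C/(C+\tfrac32\kappa)$. The left-hand sides of (6) will be denoted by $I_{\rm PHD}$ and $G_{\rm PHD}$.

### B. Tracks and Hypotheses

A *track* $\tau=(t,t';z_t,\dots,z_{t'})$ records the first and last scans $t\le t'\le n$ at which a target is present, together with its measurements. A missed detection is recorded as $z_k=\emptyset$. The length of the track is $|\tau|=t'-t+1$. A track with no measurement is *silent*.

Write $\tau\subset Z$ if $\tau$ is not silent and $z_k\in Z_k\cup\{\emptyset\}$ for each $k$. A *hypothesis* is a set of tracks $\tau\subset Z$, no two of which share a measurement. Let $F$ be the true hypothesis and $\Lambda=\mathbf E|F|$.

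Put $\chi_k(\emptyset,x)=1-P_{D,k}(x)$, $\chi_k(z,x)=\psi_{k,z}(x)/\kappa_k(z)$ and $e_{n+1}=0$. The weight of a track is

$$w(\tau)=\int\gamma_t(dx_t)\prod_{k=t+1}^{t'}e_k(x_{k-1})f_k(dx_k|x_{k-1})\;\big(1-e_{t'+1}(x_{t'})\big)\prod_{k=t}^{t'}\chi_k(z_k,x_k).$$

The silent tracks have total weight $\Gamma-\Lambda$, the expected number of targets that are never detected. By Appendix A, the posterior probability $p(F|Z)$ of the true hypothesis satisfies

$$\frac{dP}{dQ}(Z)\;p(F|Z)=e^{-\Lambda}\prod_{\tau\in F}w(\tau). \tag{7}$$

**Lemma 1.** *Let weights $v(\tau)\ge0$, $\tau\subset Z$, be determined by $Z$ and by random numbers independent of the scene. Suppose that $w(\tau)\le e^{\xi(\tau)}v(\tau)$ for all $\tau\in F$, where $\xi\ge0$. Then*

$$I^*\le \mathbf E\sum_{\tau\in F}\xi(\tau)+\mathbf E\sum_{\tau\subset Z}v(\tau)-\Lambda .$$

*Proof:* Put $V=\sum_{\tau\subset Z}v(\tau)$, and for each hypothesis $F'$ put $\tilde p(F')=e^{-V}\prod_{\tau\in F'}v(\tau)$. Then

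$$\sum_{F'}\tilde p(F')\le e^{-V}\prod_{\tau\subset Z}(1+v(\tau))\le1,$$

so $\mathbf E[\tilde p(F)/p(F|Z)]\le1$. By (7),

$$\log\frac{dP}{dQ}(Z)\le\sum_{\tau\in F}\xi(\tau)+V-\Lambda+\log\frac{\tilde p(F)}{p(F|Z)} .$$

Apply $\log x\le x-1$ to the last term and take expectations. ∎

The PHD filter supplies suitable weights. Define

$$B(\tau)=\prod_{k:\,z_k\ne\emptyset}\big(1+u_k(z_k)\big),\qquad v(\tau)=w(\tau)/B(\tau). \tag{8}$$

**Lemma 2.** *The output of the PHD filter satisfies*

$$I^*\le S(u):=\big\langle u^*\big(\log(1+u)+r\big)-ur\big\rangle . \tag{9}$$

*Proof:* The mass of the PHD never exceeds $\Gamma+\sum_k|Z_k|$, so $\langle u\rangle<\infty$. Also $u^*\log(1+u)\le h(u^*)+u$, because $h(u^*)$ is the maximum over $y$ of $(1+u^*)\log(1+y)-y$. By (4), every term in (9) is therefore finite.

The bracket in (2) equals

$$\chi_k(\emptyset,x)+\sum_{z\in Z_k}\frac{\chi_k(z,x)}{1+u_k(z)} .$$

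Expanding (1)–(2) shows that $D_{k|k}(1-e_{k+1})$ is the sum of $v(\tau)$ over the tracks that end at $k$ and are either silent or contained in $Z$. Moreover,

$$D_{k|k}(1)-D_{k|k-1}(1)=\sum_{z\in Z_k}r_k(z)-\int C_k(z)\,dz,$$

$$D_{k|k-1}(1)=\gamma_k(1)+D_{k-1|k-1}(e_k).$$

Sum over $k$ and subtract the weight $\Gamma-\Lambda$ of the silent tracks. This gives the identity

$$\sum_{\tau\subset Z}v(\tau)-\Lambda=\sum_k\Big[\sum_{z\in Z_k}r_k(z)-\int C_k(z)\,dz\Big].$$

By (3) and $u-r=ur$,

$$\mathbf E\sum_{\tau\subset Z}v(\tau)-\Lambda=\langle u^*r-ur\rangle . \tag{10}$$

The tracks in $F$ contain each target-generated measurement exactly once and contain no clutter. Hence $\mathbf E\sum_{\tau\in F}\log B(\tau)=\langle u^*\log(1+u)\rangle$. Lemma 1 with $\xi=\log B$ now gives (9). ∎

### C. Proof of Proposition 1

By Lemma 2, it suffices to prove the following lemma with $\Delta=0$. The case $\Delta>0$ is needed for the particle filter.

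**Lemma 3.** *Let $u$ be any forecast with $\langle u\rangle<\infty$ and $I^*\le S(u)+\Delta$. Then*

$$I\big(2\sqrt{1+u}-2\big)\ge\frac{I^*-\Delta}{2},\qquad G\Big(\frac{2u}{3+2u}\Big)\ge\frac{G^*-2\Delta}{3}.$$

*Proof:* Put $x=\sqrt{1+u}\ge1$ and $y=2x-2$. Consider the two functions

$$2\log(2x-1)-2\log x-1+x^{-2},\qquad (x-x^{-1})^2-2\big(2x-2-\log(2x-1)\big).$$

Both vanish at $x=1$, and their respective derivatives are

$$\frac{2(x-1)^2}{x^3(2x-1)}\ge0,\qquad\frac{2(x-1)^2(2x^3-x^2+1)}{x^3(2x-1)}\ge0 .$$

Therefore $2\log(1+y)\ge\log(1+u)+r$ and $2(y-\log(1+y))\le ur$. It follows that $2I(y)\ge S(u)$, which is the first assertion.

For the second, put $a=1+u^*$, $b=1+u$ and

$$\Phi=h(u^*)-u^*(\log b+r)+ur=\Big[a\log\frac ab-a+b\Big]-u^*r+(\log b-r).$$

By (4) and the hypothesis, $\langle\Phi\rangle\le\Delta$. As a function of $a$, the square bracket and its derivative vanish at $b$, and its second derivative is $1/a$. Since $a,b\ge1$,

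$$2\Big[a\log\frac ab-a+b\Big]\ge\frac{(a-b)^2}{\max(a,b)}\ge\frac{(a-b)^2}{ab^2}=\frac{u^{*2}}{a}-2u^*r+ar^2 .$$

Also $\log b-r=-\log(1-r)-r\ge r^2/2+r^3/3+r^4/4$. Hence

$$\frac{u^{*2}}{1+u^*}\le2\Phi+u^*(4r-r^2)-\Big(2r^2+\frac23r^3+\frac12r^4\Big). \tag{11}$$

Now let $s=2u/(3+2u)=2r/(3-r)$. For $0\le r\le1$ we have $27(1-r)\le(3-r)^3$, so

$$3(2s-s^2)=3-\frac{27(1-r)^2}{(3-r)^2}\ge3-(1-r)(3-r)=4r-r^2 .$$

We also have $s\le r(2+r)/3$, so

$$3s^2\le\frac{r^2(2+r)^2}{3}\le2r^2+\frac23r^3+\frac12r^4 .$$

The right-hand side of (11) is thus at most $2\Phi+3[2u^*s-(1+u^*)s^2]$. Applying $\langle\cdot\rangle$ gives $G^*\le2\Delta+3G(s)$. ∎

*Remark:* Steps with no birth, death or motion are allowed. Proposition 1 therefore covers several conditionally independent sensors processed one after another. The benchmark $I^*$ is the same for every processing order.

### D. Gates and the Clutter Limit

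Assume $N>0$. A *gate* is a forecast $y$ with values in $\{0,1\}$. Its *recall* $\langle u^*y\rangle/N$ is the fraction of target measurements that it contains. Its *precision* $\langle u^*y\rangle/\langle(1+u^*)y\rangle$ is the fraction of its contents that come from targets.

**Corollary 1.** *In the setting of Proposition 1, suppose that some gate has precision times recall equal to $p>0$. Then, for some constant $t$, the PHD gate $\{z:C_k(z)>t\kappa_k(z)\}$ has precision times recall at least $p/(4\log(12/p))$.*

*Proof:* The given gate multiplied by its precision has quadratic gain $pN$. Thus $G(s)\ge pN/3$ for $s=2u/(3+2u)$.

Let $H_\theta$ and $M_\theta$ be the expected numbers of target measurements and of all measurements in the gate $\{s>\theta\}$. Put $p'=\sup_\theta H_\theta^2/(NM_\theta)$ and

$$M=\langle(1+u^*)s^2\rangle=\int_0^12\theta M_\theta\,d\theta .$$

With $\theta_0=p/12$, the Cauchy–Schwarz inequality gives

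$$\langle u^*s\rangle=\int_0^1H_\theta\,d\theta\le\theta_0N+\big(\tfrac12p'NM\log(1/\theta_0)\big)^{1/2}.$$

Hence $pN/3\le2\langle u^*s\rangle-M\le pN/6+\tfrac12p'N\log(12/p)$. This gives $p'\ge p/(3\log(12/p))$, which suffices. ∎

The comparison extends to batch processing, at the price of a small change in clutter. Let $G_{\rm batch}(\kappa)$ be the largest reduction in squared error in (5) when the scores may depend on all of $Z_{1:n}$. It equals $\mathbf E\sum_k\sum_{z\in Z_k}\pi_k(z)^2$, where $\pi_k(z)$ is the posterior probability that $z\in\Theta_k$.

The following boundedness condition, with $K\ge1$, will be used:

$$\psi_{k,z}(x)\le K\kappa_k(z),\qquad \mathbf E\,C_k^*(z)\le K\kappa_k(z)\qquad\text{for all }k,x,z. \tag{12}$$

**Lemma 4.** *Under (12), $I^*\le\langle u^{*2}\rangle\le2(1+K)G^*$.*

*Proof:* Both $\log(1+u)$ and $r$ are at most $\sqrt{ur}=u/\sqrt{1+u}$. The integrand in (9) is therefore at most $2u^*\sqrt{ur}-ur\le u^{*2}$. This proves the first inequality.

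For the second, note that for $x\ge0$,

$$x^2\le(1+K)\frac{x^2}{1+x}+x(x-K)_+ .$$

Fix $k$ and $z$. Then $u^*$ is a conditional expectation of $U=\sum_iU_i$, where $U_i=\chi_k(z,x_i)\le K$ and the $x_i$ are the points of $X_k$. The function $x(x-K)_+$ is convex, and $U(U-K)_+\le\sum_{i\ne j}U_iU_j$. Since $X_k$ is Poisson, Jensen's inequality gives

$$\mathbf E[u^*(u^*-K)_+]\le(\mathbf Eu^*)^2\le(1+K)\frac{(\mathbf Eu^*)^2}{1+\mathbf Eu^*}\le(1+K)\,\mathbf E\frac{u^{*2}}{1+u^*}.$$

Integrate against $\kappa_k$ and sum over $k$. ∎

**Corollary 2.** *Under (12), for every $0<\delta<1$,*

$$G_{\rm PHD}(\kappa)\ge\frac{\delta}{12(1+K)}\;G_{\rm batch}\Big(\frac{\kappa}{1-\delta}\Big).$$

*Proof:* The argument is in the spirit of the information–estimation identities for Poisson channels [16]. Add independent clutter to raise the intensity to $\kappa/(1-\delta)$, and label the added points. The labelled data still have relative entropy $I^*$ with respect to their clutter-only law.

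Condition on the unlabelled data. Under the clutter-only law, the points are labelled independently with probability $\delta$. Under the true law, a point is labelled with probability $\delta(1-\pi)$, where $\pi$ is its posterior probability of being target-generated in the heavier clutter.

Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. That of Bernoulli$(\delta(1-\pi))$ with respect to Bernoulli$(\delta)$ is at least $\delta\pi^2/2$. The chain rule therefore gives

$$I^*\ge\tfrac\delta2\,G_{\rm batch}\big(\kappa/(1-\delta)\big).$$

Now use Lemma 4 and Proposition 1. ∎

Consider any sequence of models, for instance with increasingly sparse and long-lived targets, and multiply all clutter intensities by $t>0$. Define the *clutter limit* of a method as the supremum of those $t$ for which its quadratic gain divided by $N$ has positive lower limit. The clutter limit may be zero or infinite.

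By Proposition 1, **the PHD filter and the Bayes filter have the same clutter limit.** If (12) holds uniformly along the sequence, Corollary 2 shows that optimal batch processing has that limit too.

## IV. SEQUENTIAL MONTE CARLO IMPLEMENTATION

This section gives a guarantee for the rule, proposed in [1], of allocating $\rho$ particles per expected target. The algorithm is that of [1], with the prior proposals used in its simulations and with multinomial resampling.

---

**Particle PHD filter.** At time $k\ge1$:

*Step 1: Prediction.* Multiply the weight of each particle $x$ by $e_k(x)$ and move it independently according to $f_k(\cdot|x)$. Add $J_k=\lceil\rho\gamma_k(1)\rceil$ independent samples from $\gamma_k/\gamma_k(1)$, each of weight $\gamma_k(1)/J_k$. Call the resulting measure $\hat D_{k|k-1}$, and output $\hat u_k(z)=\hat D_{k|k-1}(\psi_{k,z})/\kappa_k(z)$.

*Step 2: Update.* Apply (2) to $\hat D_{k|k-1}$, with $C_k=\kappa_k\hat u_k$. Let $\hat N_k$ be the resulting mass.

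*Step 3: Resampling.* Draw $L_k=\lceil\rho\hat N_k\rceil$ particles independently in proportion to the updated weights, and give each the weight $\hat N_k/L_k$.

---

**Proposition 2.** *For all $K,T,A\ge1$ and $\varepsilon>0$ there is a finite $\rho_0=\rho_0(K,T,A,\varepsilon)$ with the following property. Suppose that a model satisfies (M1)–(M4), condition (12), and*

$$e_k(x)\le1-\frac1T,\qquad \mathbf E\sum_{\tau\in F}\log^+\frac1{w(\tau)}\le A\Gamma . \tag{13}$$

*Then, for every $\rho\ge\rho_0$,*

$$I\big(2\sqrt{1+\hat u}-2\big)\ge\tfrac12I^*-\varepsilon\Gamma,\qquad G\Big(\frac{2\hat u}{3+2\hat u}\Big)\ge\tfrac13G^*-\varepsilon\Gamma .$$

The proof is in Appendix B. Recall that $\Gamma$ is the expected number of targets, so the error is $\varepsilon$ per target. The horizon, the number of targets and the state dimension enter $\rho_0$ only through $K$, $T$ and $A$. These constants are unchanged when independent copies of a scene are placed side by side.

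The proof does not show that $\hat u$ stays close to $u$, which is why no stability assumption is needed. The value of $\rho_0$ that it gives is very large and is not intended as a design rule.

*Remark:* Proposition 2 applies, uniformly in $n$, to every time-invariant model with $\psi\le K_0\kappa$ and survival probability at most $1-1/T$. To see this, put $\bar\gamma=\gamma(1)>0$ and $\bar\kappa=\int\kappa$. Condition (12) holds with $K=\max(1,K_0,K_0T\bar\gamma)$.

For (13), let $v_0(\tau)=\bar\gamma(2+2\bar\kappa)^{-|\tau|}$. The intensity of $F$ given in Appendix A yields $\mathbf E\sum_{\tau\in F}v_0(\tau)/w(\tau)\le\Gamma$. Since $\log^+(1/w)\le v_0/w+\log^+(1/v_0)$, one may take

$$A=1+T\log(2+2\bar\kappa)+\log^+(1/\bar\gamma).$$

This covers the linear-Gaussian model of [1] at every positive clutter rate, if measurements outside the surveillance region are discarded.

## V. EXTREMAL EXAMPLES

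This section shows that the constants in Proposition 1 are sharp. A single family of models is described in subsection V-A and analysed for the two gains in subsections V-B and V-C.

**Proposition 3.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous with $\varphi(0)=0$, and let $\varepsilon>0$. Among finite-state models satisfying (M1)–(M4) with $I^*$ and $G^*$ positive and finite, there is one with $I(\varphi(u))\le(\frac12+\varepsilon)I^*$, and one with $G(\varphi(u))\le(\frac13+\varepsilon)G^*$.*

The construction exploits the gap between joint and separate decoding of unlabelled symbols, which is familiar from the multiple-access channel of Chang and Wolf [17].

### A. Targets That Report a Checksum

Let $q$ be prime and let $\mathbb F$ be the field of integers modulo $q$. A Poisson number $\nu$ of targets, with mean $m$, is born at time 1. They never die and are always detected.

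At each time $k\le\ell$, a target draws an independent uniform symbol $a_k\in\mathbb F^2$. Its state is $(a_k,\ a_1+\dots+a_k)$, and the state is frozen after time $\ell$. Write $(\sigma_j,\zeta_j)$ for the final sum of target $j$. The sensor reports:

- the symbol $a_k$ at each scan $k\le\ell$;
- the symbol $\sigma_j$ at scan $\ell+1$;
- the symbol $\zeta_j$ at each of $\ell'$ further scans.

An independent uniform mark in $[0,1]$ is appended to each report, and $dz$ is the uniform probability measure. Clutter is uniform. It has mean $c$ per scan in the first $\ell+1$ scans, and mean $c'$ per symbol in each later scan.

For $k\le\ell$ the predicted PHD is uniform in $a_k$, so $u_k(z)$ does not depend on $z$. Suppose $\nu\ge1$. After scan $\ell$ the PHD has some mass $M\le|Z_\ell|$. Its marginal for the sum is $M\mu$, where $\mu$ is the law of the sum of one uniformly chosen symbol from each scan.

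There are $\Pi=\prod_{k\le\ell}|Z_k|$ such choices. Given $\nu$ and the scan sizes, the symbols are independent and uniform. For any choice other than the one belonging to target $j$, the sum minus $(\sigma_j,\zeta_j)$ is uniform on $\mathbb F^2$. The two coordinates of the symbols are independent. Conditionally on $\nu$ and the scan sizes, therefore,

$$\mathbf E\,\mu(\{\sigma_j\}\times\mathbb F)\le\Pi^{-1}+q^{-1},\qquad \mathbf E\,\mu\{(\sigma_i,\zeta_j)\}\le2\Pi^{-1}+q^{-2}. \tag{14}$$

Below, $q$ is a prime in $[x^\ell,2x^\ell]$ for a specified $x>1$. Such a prime exists by Bertrand's postulate. Unless stated otherwise, limits are taken as $\ell\to\infty$.

### B. The Constant 1/2

Fix $\theta\in(0,1)$ and $\delta\in(0,1/4)$. Take $\ell'=0$, $c=m/\theta$ and $x=c+(1-2\delta)m$. Let $Y$ be Poisson with mean $c$. As $m\to\infty$, $Y/m\to1/\theta$ in probability. By Fatou's lemma, for all large $m$,

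$$\mathbf E\log\big((1-\delta)m+Y\big)>\log x . \tag{15}$$

Every true track has weight $mqc^{-\ell-1}$, and $\Lambda=m$. Since $p(F|Z)\le1$, equation (7) gives

$$I^*\ge m\ell\log\big(1+(1-2\delta)\theta\big)-O(1).$$

At each of the first $\ell$ scans, the forecast $y=\varphi(u)$ is constant in $z$. Given $\nu$ and the past, its gain is

$$(c+\nu)\log(1+y)-cy\le c\,h(\nu/c)\le\nu^2/(2c).$$

The expectation of this bound is $(m+1)\theta/2$.

At scan $\ell+1$, condition also on the target states, and put $U(z)=\sum_{x'\in X_{\ell+1}}\chi_{\ell+1}(z,x')\le\nu q/c$. The integrand $(1+U)\log(1+y)-y$ is at most $U\log(1+y)$. It is also at most $h(U)\le U\log(1+U)$. The gain at this scan is thus at most

$$\mathbf E\sum_{j=1}^{\nu}\min\Big\{\log\big(1+\varphi(u(\sigma_j))\big),\ \log(1+\nu q/c)\Big\}, \tag{16}$$

where $u(\sigma_j)=Mq\,\mu(\{\sigma_j\}\times\mathbb F)/c$.

Fix $\nu\ge(1-\delta)m$. By (15) and the law of large numbers, $q/\Pi\to0$ in probability. By (14), $u(\sigma_j)$ is then bounded in probability, and so is the first entry of the minimum. The second entry divided by $\ell$ is at most $\log(1+\nu)+\log(2x)$, and it tends to $\log x$.

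Dominated convergence shows that (16) is at most $\ell m\,\mathbf P(\nu<(1-\delta)m)\log x+o(\ell)$. Hence

$$\limsup_{\ell\to\infty}\frac{I(\varphi(u))}{I^*}\le\frac{(1+1/m)\theta/2+\mathbf P(\nu<(1-\delta)m)\log x}{\log(1+(1-2\delta)\theta)} .$$

The probability is exponentially small in $m$. Letting $m\to\infty$ and then $\delta,\theta\to0$ gives $1/2$.

### C. The Constant 1/3

Fix $\delta\in(0,1/10)$, and let $Y$ now be Poisson with mean $c'$. The inequality $\log(1+t)\le t-t^2/2+t^3/3$ gives

$$\mathbf E\log\frac{1+Y}{c'}\le\frac1{2c'}+O(c'^{-2}).$$

Choose $c'\ge1/\delta$ so that this expectation is at most $(1+\delta)/(2c')$.

Call $\nu$ *typical* if $|\nu-m|\le\delta m$, and put $x=me^{-1+2\delta}$. Choose $m\ge e^2$ so large that

$$\mathbf E[\nu;\ \nu\text{ not typical}]\le\frac{\delta m}{c'},\qquad (j!)^{1/(j-1)}<x\quad\text{for }2\le j\le(1+\delta)m .$$

The second requirement can be met because $(j!)^{1/(j-1)}$ is increasing and asymptotic to $j/e$.

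Finally take $c=\ell^{-2}$ and $\ell'=\lfloor2(1-6\delta)c'\ell\rfloor$. With probability tending to one, the first $\ell+1$ scans contain no clutter. The probability estimates below are conditional on this event and on a typical $\nu$.

*The Bayes filter.* An assignment consists of permutations $\pi_1,\dots,\pi_\ell$ of the targets. It joins the checksum of target $i$ to the report of target $\pi_k(i)$ in scan $k$. It is *consistent* if, for every $i$, the first coordinate of $\sum_k(a_k^{\pi_k(i)}-a_k^i)$ is zero.

For a wrong assignment, the group generated by the $\pi_k$ has an orbit of some size $j\ge2$. A linear combination of the $j$ consistency equations on this orbit vanishes identically only if its coefficients are invariant under every $\pi_k$, and hence constant. The equations thus have rank $j-1$. The probability that some wrong assignment is consistent is at most

$$\sum_{j=2}^{\nu}\binom\nu j(j!)^\ell q^{-(j-1)}\longrightarrow0 .$$

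Consider the following forecast. Use the score 1 in the first $\ell+1$ scans. Afterwards, use $1/(1+c')$ on the symbols $\zeta$ computed from a consistent assignment, if one exists, and zero elsewhere.

Its gain per later scan is at least $\nu/(1+c')$ when the assignment is right. It is at least $-|Z_1|/(1+c')$ in any case. Consequently

$$G^*\ge m\ell\Big[1+\frac{2(1-2\delta)(1-6\delta)}{1+\delta}\Big]-o(\ell). \tag{17}$$

*The PHD filter.* After scan $\ell+1$, its mass on $\{\zeta=\zeta_j\}$ is at most $(\nu q/c)\sum_i\mu\{(\sigma_i,\zeta_j)\}$. By (14), this has expectation at most $\nu^2\ell^2(2q\nu^{-\ell}+q^{-1})$. Here $q\nu^{-\ell}\le2e^{-(1-3.5\delta)\ell}$ and $q^{-1}\le e^{-\ell}$.

With probability tending to one, therefore, all these masses are at most $e^{-(1-4\delta)\ell}$. With probability tending to one, the $\zeta_j$ are also distinct.

Each later scan then multiplies such a mass by at most an independent copy of $(1+Y)/c'$. By the strong law of large numbers, the largest partial product over $\ell'$ scans is at most

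$$e^{(1+\delta)(1-6\delta)\ell+o(\ell)}\le e^{(1-5\delta)\ell+o(\ell)} .$$

Thus $u$ at the target measurements tends to zero in probability, uniformly over these scans.

A target measurement contributes $2s-s^2\le\min(1,2s)$ to the quadratic gain, and a clutter measurement contributes at most zero. Hence

$$G(\varphi(u))\le m(\ell+1)+\ell'\delta m/c'+o(\ell)\le(1+2\delta)m\ell+o(\ell).$$

Comparing with (17) and letting $\delta\to0$ gives $1/3$. This completes the proof of Proposition 3. ∎

*Remark:* In this example the Bayes filter recovers the states after scan $\ell+1$ with high probability, while the PHD puts vanishing mass on them. The guarantee for predicted measurements therefore does not extend to arbitrary hidden state components.

*Remark:* Spawning cannot be allowed in general. Let a Poisson$(\varepsilon)$ number of undetectable parents each spawn, for every later scan, a Poisson$(1)$ number of children visible only in that scan. Let their measurements be distributed like the clutter, which has rate 1.

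The PHD filter with the spawning term of [1] predicts $u=\varepsilon$ regardless of the data, so its gains are at most $\varepsilon^2$ per scan. The Bayes filter learns the number of parents from the scan sizes, so $\liminf G^*/n\ge\varepsilon/2$. Also $I^*\ge G^*/2$, by (4) and $h(x)\ge x^2/(2+2x)$. No constant factor is possible as $\varepsilon\to0$.

## VI. CONCLUSION

For correctly specified models with Poisson births, Poisson clutter and no spawning, the worst-case cost of the PHD approximation in predicting measurements has been determined for two standard criteria. With suitably rescaled output, the filter keeps at least one half of the optimal logarithmic gain and one third of the optimal quadratic gain, and these constants are sharp. Light clutter and small measurement noise are not needed. Under the boundedness conditions of Proposition 2, a fixed number of particles per target preserves the guarantees up to a small error per target, over any horizon.

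The results compare gains, and do not bound the ratio of the remaining errors when the Bayes filter is nearly perfect. Two questions remain. The first is whether any filter of comparable cost has better worst-case constants. The second is which additional assumptions reduce $\rho_0$ to a practical size.

## VII. APPENDIX A (LIKELIHOOD OF A HYPOTHESIS)

The multivariate Mecke equation [18, Ch. 4] states that, for a Poisson process $Z$ with finite non-atomic intensity measure $\lambda$ and measurable $H\ge0$,

$$\mathbf E\sum_{z_1,\dots,z_j\in Z\text{ distinct}}H(Z,z_1,\dots,z_j)=\int\mathbf E\,H(Z\cup\{z_1,\dots,z_j\},z_1,\dots,z_j)\,\lambda^j(dz_1\cdots dz_j).$$

By the marking and mapping theorems [18, Ch. 5], $F$ is a Poisson process independent of the clutter. Its intensity is

$$\omega(d\tau)=w(\tau)\prod_{k:\,z_k\ne\emptyset}\kappa_k(z_k)\,dz_k,$$

with counting measure for $t$, $t'$ and the detection pattern. The total mass of $\omega$ is $\Lambda$.

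Apply the Mecke equation to the clutter, viewed as one process in time and space. With $F'$ ranging over the hypotheses in $Z$,

$$\begin{aligned}
\mathbf E_Q\sum_{F'}H(Z,F')\prod_{\tau\in F'}w(\tau)
&=\sum_{j\ge0}\frac1{j!}\int\mathbf E_Q\,H\big(Z\cup\tau_1\cup\dots\cup\tau_j,\{\tau_1,\dots,\tau_j\}\big)\,\omega^j(d\tau_1\cdots d\tau_j)\\
&=e^{\Lambda}\,\mathbf E\,H(Z,F).
\end{aligned}$$

Thus $(Z,F)$ has density $e^{-\Lambda}\prod_{\tau\in F}w(\tau)$ with respect to $Q$ and counting measure on hypotheses. This proves (7).

If $\psi\le K\kappa$, summing this density over hypotheses gives

$$\log\frac{dP}{dQ}\le\sum_{\tau\subset Z}w(\tau)\le\Gamma\prod_k(1+K|Z_k|).$$

Each $|Z_k|$ is Poisson, so Hölder's inequality gives $I^*<\infty$.

## VIII. APPENDIX B (PROOF OF PROPOSITION 2)

The proof applies Lemma 1 to track weights carried by the particles. These weights need to be accurate only on most of the true tracks. Hats denote quantities computed from $\hat u$, and $u$, $B$, $v$ continue to refer to the exact PHD filter.

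Divide the weight of each particle into parts indexed by its birth time and a measurement history, as follows.

- A newborn particle has one part.
- Prediction multiplies every part by $e_k(x)$.
- The update splits each part according to the terms of (2).
- After resampling, each copy divides its weight in the same proportions as its parent.

This is bookkeeping and does not alter the algorithm. For a track $\tau$ ending at $t'$, let $\hat v(\tau)$ be the sum of the parts indexed by $\tau$ after resampling at time $t'$, each multiplied by $1-e_{t'+1}$ at the particle's state.

**Lemma B.1.** *Condition on the scene, and let $\tau$ be silent or contained in $Z$. Then $\mathbf E[\hat B(\tau)\hat v(\tau)]=w(\tau)$. If $|\tau|\le R$, then also*

$$\mathbf E\Big[\big(\hat B(\tau)\hat v(\tau)-w(\tau)\big)^2\,\mathbf 1\{\hat B(\tau)\le e^R\}\Big]\le\frac{2R(eK)^R}{\rho}\,w(\tau).$$

*Proof:* The argument is the usual martingale decomposition for unnormalised particle estimates [19]. Define backwards

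$$H_{t'}^+=1-e_{t'+1},\qquad H_k=\chi_k(z_k,\cdot)H_k^+,\qquad H_{k-1}^+(x)=e_k(x)\int H_k(x')f_k(dx'|x).$$

These functions are bounded by $K^{|\tau|}$, and $w(\tau)=\gamma_t(H_t)$.

At each stage, let $\alpha$ be the measure formed by the parts whose index agrees with $\tau$ so far. Let $b$ be the product of the factors $1+\hat u_k(z_k)$ along $\tau$ at the updates already performed. Put $M=b\,\alpha(H_k)$ after Step 1 at time $k$, and $M=b\,\alpha(H_k^+)$ after Steps 2 and 3. Initially put $M=w(\tau)$ and $b=1$.

Step 2 leaves $M$ unchanged. Steps 1 and 3 leave $b$ unchanged and are conditionally unbiased. Hence $M$ is a non-negative martingale with $2|\tau|$ random increments and final value $\hat B(\tau)\hat v(\tau)$. This proves the first assertion.

In each random step, the new value of $M$ is a sum of conditionally independent terms in $[0,bK^{|\tau|}/\rho]$, since no sampled particle has weight above $1/\rho$. Its conditional variance is therefore at most $bK^{|\tau|}M/\rho$.

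Retain only the increments for which $b\le e^R$. This condition is known before each such step, so the retained increments are orthogonal. Their variances sum to at most $2R(eK)^Rw(\tau)/\rho$. Since $b$ is non-decreasing, all increments are retained on $\{\hat B(\tau)\le e^R\}$. ∎

**Lemma B.2.** *Identity (10) holds with $\hat v,\hat u,\hat r$ in place of $v,u,r$. Moreover, with $c_1=3\sqrt{2(1+K)T(1+T)}$,*

$$\mathbf E\sum_{\tau\subset Z}v(\tau)\le(1+T)\Gamma,\qquad\big\langle u^*\log^2(1+u)\big\rangle\le c_1\Gamma,$$

*and the same bounds hold for $\hat v,\hat u$.*

*Proof:* Resampling conserves total mass, so the two mass relations in the proof of Lemma 2 hold exactly for the particles. For silent tracks $\hat B=1$, and by Lemma B.1 their expected total particle weight is $\Gamma-\Lambda$. This gives (10) for the particle filter.

The remaining argument applies to either filter. We have $\Lambda\le\Gamma$ and $\langle u^*r\rangle\le N\le T\Gamma$. Thus (10) gives

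$$\mathbf E\sum_{\tau\subset Z}v(\tau)+\langle ur\rangle\le(1+T)\Gamma .$$

With $y=\log(1+u)$,

$$\sqrt{ur}=2\sinh(y/2)\ge y+y^3/24\ge y^2/3 .$$

Hence $\langle u^*y^2\rangle\le3\langle u^{*2}\rangle^{1/2}\langle ur\rangle^{1/2}$. By Lemma 4, $\langle u^{*2}\rangle\le2(1+K)T\Gamma$, and the last bound follows. ∎

*Proof of Proposition 2:* Assume $\Gamma>0$, the other case being trivial. Fix $\eta\in(0,1)$. Call a true track $\tau\in F$ *lost* if

$$\hat B(\tau)\hat v(\tau)<e^{-\eta}w(\tau),$$

and let $\beta\Gamma$ be the expected number of lost tracks.

By Lemma B.2 and the Cauchy–Schwarz inequality, $\mathbf E\sum_{\tau\in F}\log\hat B(\tau)\le\sqrt{Tc_1}\,\Gamma$. Consider the true tracks for which one of $|\tau|$, $\log(1/w(\tau))$ and $\log\hat B(\tau)$ exceeds $R$. By (13) and Markov's inequality, their expected number is at most $(T+A+\sqrt{Tc_1})\Gamma/R$. For the other true tracks, use Lemma B.1 and Chebyshev's inequality. This gives

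$$\beta\le\frac{T+A+\sqrt{Tc_1}}{R}+\frac{2R(e^2K)^R}{\rho\,(1-e^{-\eta})^2}. \tag{18}$$

Lifetimes are dominated by a geometric variable of mean $T$, so $\mathbf E\sum_{\tau\in F}|\tau|^2\le2T^2\Gamma$. By the Cauchy–Schwarz inequality, the expected number of measurements on lost tracks is at most $(2T^2\beta)^{1/2}\Gamma$. A second application, with Lemma B.2, yields

$$\mathbf E\sum_{\tau\text{ lost}}\log B(\tau)\le c_1^{1/2}(2T^2\beta)^{1/4}\,\Gamma .$$

Now apply Lemma 1 with the weights $\hat v+\eta v$. Its hypothesis holds with

$$\xi(\tau)=\log\hat B(\tau)+\eta+\mathbf 1\{\tau\text{ lost}\}\big(\log(1/\eta)+\log B(\tau)\big).$$

Indeed, a track that is not lost satisfies $w\le e^\eta\hat B\hat v$, and every track satisfies $w=(B/\eta)\,\eta v$. Using Lemma B.2 for the total weights gives $I^*\le S(\hat u)+\Delta$, where

$$\frac\Delta\Gamma=(2+T)\eta+\beta\log\frac1\eta+c_1^{1/2}(2T^2\beta)^{1/4}.$$

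Choose $\eta$ small, then $R$ large, and then $\rho_0$ large. By (18), these choices can be made in terms of $K,T,A,\varepsilon$ alone so that $\Delta\le\varepsilon\Gamma$ for all $\rho\ge\rho_0$.

Finally, $\hat u$ is a forecast, and $\langle\hat u\rangle<\infty$ because the particle mass never exceeds $\Gamma+\sum_k|Z_k|$. Lemma 3 completes the proof. ∎
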